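# Learning Low-Dimensional Distributions with Unknown Noise: Independence and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the distribution of $X=\widetilde X+\xi$ can be learned from $n$ samples of $X$. The signal $\widetilde X$ lies on an unknown $s$-dimensional subset of $\mathbb R^d$, and the independent noise $\xi$ has size $\sigma$ and an unknown distribution. Yang uses this model to analyze generative adversarial networks on nearly low-dimensional data. We determine its minimax rate under Hölder integral probability metrics, jointly in $n$ and $\sigma$.

For the bounded Lipschitz metric, noise of finite variance, $s>2$ and $d\ge5$, the rate is $n^{-1/s}+\sigma n^{-1/d}$. The empirical distribution achieves only $n^{-1/s}+\sigma^{1-s/d}n^{-1/d}$, which we show is the minimax rate without independence. Thus independence gives a polynomial gain, although the summands are neither smooth nor identifiable. Below an explicit smoothness threshold for the metric, observing the sums is as good as observing both summands. Above it, a new term appears, because the bulk of the data can mask the tail of the noise. One estimator attains these rates without knowing $s$, $\sigma$, or whether independence holds.

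## 1 Introduction

Generative adversarial networks (GANs) [10] are trained on data of very large ambient dimension $d$. A general distribution on $[0,1]^d$, $d\ge 3$, can be learned in Wasserstein distance only at the rate $n^{-1/d}$. The usual explanation for the success of these models is that real data lie close to a set of much smaller dimension. Yang [21, Assumption 6.12] and Huang et al. [11] formalize this by
$$X=\widetilde X+\xi ,\tag{1.1}$$
where $\widetilde X$ is supported on a compact set of dimension $s$, and $\xi$ is independent of $\widetilde X$, centered, and has variance $\sigma^2$. In the integral probability metric (IPM) of the Hölder class $\mathcal H^\alpha$, their GAN estimator has error at most of order
$$(n^{-\alpha/s}\vee n^{-1/2})\log n+\sigma^{\alpha\wedge1}\tag{1.2}$$
[21, Theorem 6.13]. The last term does not decrease with $n$, and the proof does not need the independence in (1.1).

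In this paper we ask what that independence is worth. One might expect it to be worth nothing, since the noise is an arbitrary $d$-dimensional distribution and the summands cannot be recovered from their sum. We show that it changes the optimal rate.

The reason is a count of parameters. At a resolution $h<\sigma$, the distribution of $X$ can occupy $\sigma^{-s}(\sigma/h)^d$ cells, and the empirical distribution estimates each of them separately. A convolution, however, is described by about $h^{-s}+(\sigma/h)^d$ numbers. A discriminator that only has to tell convolutions apart has a correspondingly smaller generalization error.

### 1.1 Main contributions

We assume $\mathbb E\|\xi\|^q\le\sigma^q$, where $q\ge2$ and $0<\sigma\le1$. The model of [21] is the case $q=2$. For $0<\alpha<d/2$, put
$$\tau=\sigma n^{-1/d},\qquad a=\alpha-q\Big(1-\frac{2\alpha}d\Big),$$
$$R_n(\kappa)=n^{-1/2}+n^{-\alpha/s}+\sigma^{-\kappa s/d}\,\tau^\alpha+\tau^{qd/(d+q)}.\tag{1.3}$$
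Note that $a<\alpha$ and that $R_n$ is nondecreasing in $\kappa$.

**(1) Minimax rates.** Theorems 4.1, 4.3 and 5.1 give the following rates for estimating the distribution of $X$, uniformly in $n$ and $\sigma$.

| Observations | Signal and noise | Minimax rate |
|---|---|---|
| pairs $(\widetilde X_i,\xi_i)$ | independent | $R_n(0)$ |
| sums $X_i$ | independent | $R_n(a\vee0)$ |
| sums $X_i$ | arbitrarily dependent | $R_n(\alpha)$ |

The second row is our main result. The upper and lower bounds match up to constants if $s>2\alpha$ and $\alpha\notin\{\frac{qd}{d+2q},\frac{qd}{d+q}\}$. Otherwise they match up to a power of $\log n$.

For example, let $\alpha=1$, $q=2$, $s>2$ and $d\ge5$. The optimal sample size for accuracy $\epsilon\ll\sigma$ is then $\epsilon^{-s}+(\sigma/\epsilon)^d$. The empirical distribution needs $\sigma^{-s}(\sigma/\epsilon)^d$ samples, even under independence. For $\sigma=\epsilon^{1-s/d}$, these two sample sizes are $\epsilon^{-s}$ and $\epsilon^{-s(2-s/d)}$.

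**(Related works)** Besides (1.2), the closest result is that of Weed and Bach [20]: the empirical distribution keeps the $s$-dimensional rate on a $\sigma$-neighborhood of an $s$-dimensional set while $\sigma\lesssim n^{-1/s}$. In the example above, our estimator keeps that rate up to $\sigma\asymp n^{1/d-1/s}$, and no estimator can keep it further. Chakraborty and Bartlett [3] give GAN rates in terms of an intrinsic dimension of the observed distribution.

Other results for noisy data assume smoothness of the signal and a special form of the noise. The noise is Gaussian in [12], and small and normal to a manifold in [6]. Deconvolution with unknown noise [2, 8] aims at the signal, requires identifiability, and has logarithmic rates. To our knowledge, the minimax rate for (1.1) with both distributions unknown has not been determined before.

**(2) An adaptive estimator.** We construct an estimator that uses only the sample and $\alpha$, and attains both the second and the third row of the table. It can be reproduced by a ReLU generator with $O(n)$ parameters and a two-dimensional source. The method also learns a sum of any fixed number of independent $s$-dimensional components at the $s$-dimensional rate, even if the sum fills $\mathbb R^d$.

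**(Related works)** At each resolution we use the minimum distance method of Yatracos [22, 5]. Matching the discriminator to the generator class is an idea of [1, 13]. Multiscale and shell decompositions are standard in Wasserstein estimation [7, 14, 20]. Our entropy bound uses local moment matching, as in the study of Gaussian mixtures [9]. Sums of independent integer-valued variables are learned in total variation in [4].

**(3) The cost of hiding the summands.** If $\alpha\le qd/(d+2q)$, then $a\le0$ and the first two rows coincide. If $\alpha$ exceeds this threshold and $\alpha\le qd/(d+q)$, they differ polynomially for $\sigma=n^{-c}$ with small $c>0$. For $\alpha=1$ and $q=2$, this gap occurs in dimension three, where the noise term is $\sigma^{1-s/9}n^{-1/3}$.

**(Related works)** As in [13, 16], our lower bounds reduce estimation to testing. The new ingredient is a signal whose convolution with the bulk of the noise is uniform on a much larger cube. This uniform part conceals a perturbation in the tail of the noise.

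Section 2 decomposes the error over scales, and Section 3 bounds the complexity of the model at one scale. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats GANs and other extensions, and Section 7 lists open questions.

### 1.2 Preliminaries and notations

We write $\|x\|$ for the maximum norm and $\gamma(f)=\int f\,d\gamma$. The empirical distribution of $n\ge2$ i.i.d. samples from $\mu$ is $\widehat\mu_n$. The set of probability measures with at most $n$ atoms is $\mathcal P(n)$. An $\eta$-net of a set is a subset that comes within distance $\eta$ of every element.

Let $j$ be the largest integer strictly below $\alpha$. The class $\mathcal H^\alpha$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $j$ are bounded by one, and whose derivatives of order $j$ are $(\alpha-j)$-Hölder with constant one. We set
$$d_{\mathcal F}(\mu,\gamma)=\sup_{f\in\mathcal F}(\mu-\gamma)(f),\qquad d_\alpha=d_{\mathcal H^\alpha}.$$

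**Definition 1.1 (Models).** Fix $0<s<d$, $A\ge1$ and $q\ge2$. A compact set $\mathcal X\subseteq[0,1]^d$ is *admissible* if, for every $0<\epsilon\le1$, it can be covered by at most $A\epsilon^{-s}$ balls of radius $\epsilon$.

The class $\mathcal M^{\rm dep}$ contains the distributions of all $\widetilde X+\xi$ such that $\widetilde X$ is supported on some admissible set, $\mathbb E\xi=0$, and $\mathbb E\|\xi\|^q\le\sigma^q$. The subclass $\mathcal M$ also requires $\widetilde X$ and $\xi$ to be independent. We write its members as $\mu=\widetilde\mu*\rho$, where $\widetilde X\sim\widetilde\mu$ and $\xi\sim\rho$.

Admissibility is the uniform version of the Minkowski dimension condition in [21], as is needed for a minimax statement.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,s,A,q,\alpha$ unless stated otherwise. We assume $\alpha<d/2$ except in Remark 6.3. Finally, we put
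$$b=\alpha-q\Big(1-\frac\alpha d\Big),\qquad 
\Lambda_n=\begin{cases}1,& s>2\alpha\text{ and }ab\ne0,\\ (\log n)^{(d+3)/2},&\text{otherwise.}\end{cases}$$

## 2 Error Decomposition over Scales

In this section, we reduce estimation in $d_\alpha$ to a separate selection problem at each resolution.

For $h\in\mathbb D=\{1,\frac12,\frac14,\dots\}$ and a finite signed measure $\gamma$, define
$$\mathcal B_h=\{f\in C^\infty(\mathbb R^d):\|\partial^\beta f\|_\infty\le h^{-|\beta|}\text{ for all }\beta\in\mathbb N_0^d\},\qquad \|\gamma\|_h=\sup_{f\in\mathcal B_h}\gamma(f).$$
This seminorm is at most the total variation norm. An average of translates of $f\in\mathcal B_h$ again belongs to $\mathcal B_h$. Hence probability measures satisfy
$$\|\mu_1*\mu_2-\gamma_1*\gamma_2\|_h\le\|\mu_1-\gamma_1\|_h+\|\mu_2-\gamma_2\|_h.\tag{2.1}$$

Fix a real Schwartz function $\varphi$ whose Fourier transform $\int\varphi(x)e^{-ix\cdot\zeta}dx$ is supported in $[-1,1]^d$ and equals one near the origin. Put $\varphi_h=h^{-d}\varphi(\cdot/h)$. For bounded $f$, let $f_1=f*\varphi_1$, and let $f_h=f*(\varphi_h-\varphi_{2h})$ for $h<1$.

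**Lemma 2.1.** Let $\mu$ be a probability measure.

(i) Every probability measure $\gamma$ satisfies $d_\alpha(\mu,\gamma)\lesssim\sum_{h\in\mathbb D}h^\alpha\|\mu-\gamma\|_h$.

(ii) Given probability measures $\gamma_h$ for $h\in\mathbb D$, $h\ge2^{-n}$, define a signed measure by $\bar\gamma(f)=\sum_{h\ge2^{-n}}\gamma_h(f_h)$. Let $\gamma^*$ minimize $d_\alpha(\bar\gamma,\cdot)$, up to $1/n$, over a set $\mathcal Q$ of probability measures. Then
$$d_\alpha(\mu,\gamma^*)\lesssim\sum_{h\ge2^{-n}}h^\alpha\|\mu-\gamma_h\|_h+\inf_{\gamma\in\mathcal Q}d_\alpha(\mu,\gamma)+\frac1n .$$

*Proof.* Let $f\in\mathcal H^\alpha$. All moments of $\varphi$ of positive order vanish, so Taylor's theorem gives $\|f-f*\varphi_h\|_\infty\lesssim h^\alpha$. Thus $\|f_h\|_\infty\lesssim h^\alpha$, and $f=\sum_hf_h$ uniformly.

Bernstein's inequality [15] states that $\|\partial_ig\|_\infty\le h^{-1}\|g\|_\infty$ if $g$ has spectrum in $[-1/h,1/h]^d$. Therefore $f_h\in Ch^\alpha\mathcal B_h$. This proves (i), and also
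$$d_\alpha(\mu,\bar\gamma)\lesssim\sum_{h\ge2^{-n}}h^\alpha\|\mu-\gamma_h\|_h+2^{-n\alpha}.$$
Part (ii) follows because $d_\alpha(\mu,\gamma^*)\le2d_\alpha(\mu,\bar\gamma)+d_\alpha(\mu,\gamma)+1/n$ for every $\gamma\in\mathcal Q$. ∎

Next, let $\mathcal C$ be a finite set of probability measures. For each pair $\gamma,\gamma'\in\mathcal C$, choose $f\in\mathcal B_h$ with $(\gamma-\gamma')(f)\ge\|\gamma-\gamma'\|_h-1/n$. Let the discriminator class $\mathcal F=\mathcal F(\mathcal C)$ consist of these functions and their negatives, so that $|\mathcal F|\le2|\mathcal C|^2$. For an empirical distribution $\widehat\mu$, define
$$\operatorname{Sel}_h(\mathcal C,\widehat\mu)\in\operatorname*{argmin}_{\gamma\in\mathcal C}d_{\mathcal F}(\widehat\mu,\gamma).$$
Here and in Lemma 2.1, approximate optimizers are taken to be the first suitable elements of fixed countable dense sets. This makes all our estimators measurable.

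**Lemma 2.2 (Yatracos).** For every probability measure $\mu$,
$$\|\operatorname{Sel}_h(\mathcal C,\widehat\mu)-\mu\|_h\le3\min_{\gamma\in\mathcal C}\|\gamma-\mu\|_h+2d_{\mathcal F}(\mu,\widehat\mu)+\frac1n.$$

*Proof.* Let $\gamma'$ be the selected measure, and let $\gamma\in\mathcal C$. Then
$$\|\gamma'-\gamma\|_h-\tfrac1n\le d_{\mathcal F}(\gamma',\gamma)\le2d_{\mathcal F}(\widehat\mu,\gamma)\le2d_{\mathcal F}(\mu,\widehat\mu)+2\|\gamma-\mu\|_h.$$
The triangle inequality completes the proof. ∎

We will bound the generalization error with a standard maximal inequality [19, Lemma 19.33]. If $\mathcal F$ is a finite class of functions bounded by one, $H=\log(1+|\mathcal F|)$, and $S$ is a Borel set, then
$$\mathbb E\max_{f\in\mathcal F}|(\widehat\mu_n-\mu)(f1_S)|\lesssim\sqrt{\frac{\mu(S)H}n}+\frac Hn.\tag{2.2}$$

## 3 Complexity of the Model

We now compare two quantities at a fixed resolution: the entropy of the set of convolutions, and the number of cells that one convolution occupies. Let $\mathcal D_h$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $h$.

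**Lemma 3.1.** Suppose a Borel set $S$ meets at most $N$ cubes of $\mathcal D_h$.

(i) For every probability measure $\mu$,
$$\mathbb E\|(\widehat\mu_n-\mu)|_S\|_h\lesssim\mu(S)\wedge\sqrt{N\mu(S)/n}.$$

(ii) Every family of nonnegative measures on $S$ of mass at most $m$ has an $\eta$-net in $\|\cdot\|_h$ of log-cardinality $\lesssim N\log^{d+1}(e+m/\eta)$.

*Proof.* Let $x_Q$ be a corner of $Q\in\mathcal D_h$, and put $e_{Q,\beta}(x)=((x-x_Q)/h)^\beta1_Q(x)$. Each $f\in\mathcal B_h$ equals its Taylor series on $Q$. Hence
$$\|\gamma\|_h\le\sum_{Q\in\mathcal D_h}\sum_{\beta\in\mathbb N_0^d}\frac{|\gamma(e_{Q,\beta})|}{\beta!}.\tag{3.1}$$

For (i), the variance bound gives $\mathbb E|(\widehat\mu_n-\mu)(e_{Q,\beta}1_S)|\le\sqrt{\mu(S\cap Q)/n}$. Sum using $\sum_\beta1/\beta!=e^d$ and the Cauchy–Schwarz inequality. The other bound holds because the expected total variation is at most $2\mu(S)$.

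For (ii), apply (3.1) to a difference of two members of the family. The terms with $|\beta|>J$ contribute at most $2m\sum_{j>J}d^j/j!$. This is at most $\eta/2$ for some $J\lesssim\log(e+m/\eta)$.

The remaining vectors $(\gamma(e_{Q,\beta})/\beta!)_{Q,|\beta|\le J}$ lie in an $\ell^1$-ball of radius $e^dm$ and dimension $D\le N(J+1)^d$. By comparing volumes, a maximal $\eta/2$-separated subset of them has at most $(1+4e^dm/\eta)^D$ elements. The corresponding measures form an $\eta$-net. ∎

We use two auxiliary classes. Let $\mathcal A_h(N)$ contain the probability measures on $[0,1]^d$ that charge at most $N$ cubes in total among all $\mathcal D_{h'}$ with $h\le h'\le1$. By summing a geometric series, every measure on an admissible set belongs to $\mathcal A_h(N_h)$ for an integer
$$h^{-s}\le N_h\lesssim h^{-s}.\tag{3.2}$$
Let $\mathcal Z(r,\eta,p)$ contain the probability measures $\rho$ such that
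$$\rho(\|x\|>r2^{-i})\le\eta2^{pi}\qquad\text{for all }i\in\mathbb N_0.$$

**Lemma 3.2.** Let $0<\eta\le1$. In the seminorm $\|\cdot\|_h$:

(i) $\mathcal A_h(N)$ has an $\eta$-net of log-cardinality $\lesssim N\log^{d+1}(e/\eta)$.

(ii) The set of convolutions $\mathcal A_h(N)*\mathcal Z(r,\eta,p)$ has a $9\eta$-net $\mathcal C_h(N,r,\eta,p)$ such that
$$\log|\mathcal C_h(N,r,\eta,p)|\le C_{d,p}\big(N\log^{d+1}(e/\eta)+(r/h)^d\big).$$

*Proof.* (i) The charged cubes form a forest with roots among $2^d$ unit cubes. Listing the roots and then the children of each node takes at most $2^d(N+1)$ bits. For each forest, apply Lemma 3.1(ii) to the union of its cubes of side $h$.

(ii) Let $I\ge0$ be the least integer with $r2^{-I}\le h$. We split $\rho\in\mathcal Z(r,\eta,p)$ into pieces and apply Lemma 3.1(ii) to them.

- On $\{\|x\|>r\}$ the mass is at most $\eta$, and we discard it.
- On $\{r2^{-i-1}<\|x\|\le r2^{-i}\}$, for $0\le i<I$, the mass is at most $\eta2^{p(i+1)}$. An $\eta2^{-i}$-net has log-cardinality at most $C_{d,p}(r/h)^d2^{-id}(i+1)^{d+1}$.
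- The set $\{\|x\|\le r2^{-I}\}$ meets at most $3^d$ cubes. An $\eta$-net has log-cardinality $\lesssim\log^{d+1}(e/\eta)$.

The log-cardinalities are summable over $i$, and the product of these nets covers $\mathcal Z(r,\eta,p)$ by balls of radius $4\eta$. Choosing one member of the class in each ball that meets it gives an $8\eta$-net. Combine this with (i) and (2.1). ∎

For $t\in\mathbb T=\{\sigma,2\sigma,4\sigma,\dots\}$, put
$$m_t=(\sigma/t)^q,\qquad w(t)=t\vee t^{1-s/d}.$$

**Lemma 3.3.** For each $\mu\in\mathcal M^{\rm dep}$, there is a partition $(S_t)_{t\in\mathbb T}$ of $\mathbb R^d$ such that $\mu(\bigcup_{t'\ge t}S_{t'})\le2^qm_t$. For every $h\in\mathbb D$, the set $S_t$ meets $\lesssim h^{-s}+(w(t)/h)^d$ cubes of $\mathcal D_h$.

*Proof.* Let $\mathcal X$ be an admissible set supporting the signal. Take $S_\sigma=\{\operatorname{dist}(\cdot,\mathcal X)\le\sigma\}$, and $S_t=\{t/2<\operatorname{dist}(\cdot,\mathcal X)\le t\}$ for $t>\sigma$. The mass bound is Markov's inequality.

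The number of cubes met is $\lesssim h^{-s}$ if $t\le h$. It is $\lesssim t^{-s}(t/h)^d$ if $h<t\le1$, and $\lesssim(t/h)^d$ if $t>1$. ∎

## 4 Convergence Rates

We first analyze empirical distributions, and then construct the estimator that exploits independence.

Three reductions apply throughout this section.

- We may assume that $n$ exceeds a constant, since $d_\alpha\le2$ on probability measures.
- We may assume $\sigma\ge n^{-C_0}$ for a large constant $C_0$. The models increase with $\sigma$, and at $\sigma=n^{-C_0}$ the last two terms of $R_n(\kappa)$ are at most $n^{-1/2}$ for all $0\le\kappa\le\alpha$.
- We may round $\sigma$ up to a power of two.

Put
$$r_*=1\vee(n\sigma^q)^{1/(d+q)},\qquad \epsilon_h=1\wedge(nh^s)^{-1/2},\qquad \lambda_h=\epsilon_h\log^{(d+1)/2}(e/\epsilon_h).$$
Then $\mathbb T$ has $O(\log n)$ elements up to $r_*$, and $\epsilon_h\le\lambda_h\lesssim1$.

### 4.1 Rates of empirical distributions

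**Theorem 4.1.** (i) For every $\mu\in\mathcal M^{\rm dep}$,
$$\mathbb E\,d_\alpha(\mu,\widehat\mu_n)\lesssim\sum_{h\in\mathbb D}h^\alpha\,\mathbb E\|\widehat\mu_n-\mu\|_h\lesssim\Lambda_nR_n(\alpha).$$

(ii) Let $\mu=\widetilde\mu*\rho\in\mathcal M$, and let $\widetilde\mu_n,\rho_n$ be the empirical distributions of $n$ samples from $\widetilde\mu,\rho$. Then
$$\mathbb E\,d_\alpha(\mu,\widetilde\mu_n*\rho_n)\lesssim\Lambda_nR_n(0).$$

The next lemma collects two sums that we need here and in Section 4.3.

**Lemma 4.2.** For fixed $0\le\kappa\le\alpha$,
$$\sum_{h\in\mathbb D}h^\alpha\lambda_h+\sqrt{\frac{\log n}n}\lesssim\Lambda_n(n^{-\alpha/s}+n^{-1/2}),\tag{4.1}$$
$$\Sigma(\kappa):=\tau^\alpha\sum_{t\in\mathbb T,\ t\le r_*}\Big(\frac t\sigma\Big)^b\Big(\frac{w(t)}t\Big)^\kappa\lesssim\Lambda_nR_n(\kappa).\tag{4.2}$$
In (4.1), the factor $\Lambda_n$ can be omitted whenever $s>2\alpha$.

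*Proof.* In (4.1), the scales $h\le n^{-1/s}$ contribute $\lesssim n^{-\alpha/s}$. For $h=2^yn^{-1/s}$ with $y>0$, the summand is
$$\lesssim n^{-\alpha/s}2^{y(\alpha-s/2)}(1+y)^{(d+1)/2}.$$
If $s>2\alpha$, these terms sum to $O(n^{-\alpha/s})$. Otherwise there are $O(\log n)$ of them, and each is $\lesssim n^{-1/2}(\log n)^{(d+1)/2}$. In both cases the term $\sqrt{\log n/n}$ is absorbed.

For (4.2), note that $w(t)/t\le\sigma^{-s/d}$. This proves the bound if $b<0$, and proves it with a factor $\log n$ if $b=0$.

Now let $b>0$, which is equivalent to $1-\alpha/d<d/(d+q)$. With $x=n\sigma^q$,
$$\tau^\alpha\sigma^{-b}=\frac{x^{1-\alpha/d}}n,\qquad \tau^{qd/(d+q)}=\frac{x^{d/(d+q)}}n.$$
Terms with $t>1$ occur only if $x>1$. Their sum is then $\lesssim\tau^\alpha(r_*/\sigma)^b=\tau^{qd/(d+q)}$.

The terms with $t\le1$ form a geometric progression from $\sigma^{-\kappa s/d}\tau^\alpha$ to $x^{1-\alpha/d}/n$. Up to a constant, their sum is at most the first term plus $\log n$ times the last. By Young's inequality,
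$$x^{1-\alpha/d}\log n\lesssim x^{d/(d+q)}+(\log n)^C,$$
and $(\log n)^C/n\lesssim n^{-1/2}$. This proves (4.2). ∎

*Proof of Theorem 4.1.* (i) The first inequality is Lemma 2.1(i). By Lemmas 3.1(i) and 3.3, and since $\sum_t\sqrt{m_t}\lesssim1$,
$$\mathbb E\|\widehat\mu_n-\mu\|_h\lesssim\epsilon_h+\sum_{t\in\mathbb T}\bigg(m_t\wedge\sqrt{\frac{m_tw(t)^d}{nh^d}}\bigg).\tag{4.3}$$
Multiply by $h^\alpha$ and sum over $h$. For fixed $t$, the two expressions in the minimum agree at $h=w(t)(nm_t)^{-1/d}$. Since $0<\alpha<d/2$, the contribution of $t$ is at most a constant times
$$m_t\wedge\big(m_t^{1-\alpha/d}w(t)^\alpha n^{-\alpha/d}\big)=m_t\wedge\Big(\tau^\alpha(t/\sigma)^b(w(t)/t)^\alpha\Big).$$
The values $t\le r_*$ contribute $\lesssim\Sigma(\alpha)$. The others contribute $\lesssim(\sigma/r_*)^q\le\tau^{qd/(d+q)}$. Now apply Lemma 4.2.

(ii) By (2.1), the two factors can be treated separately. Lemma 3.1(i) gives $\mathbb E\|\widetilde\mu_n-\widetilde\mu\|_h\lesssim\epsilon_h$. For $\rho$, use shells around the origin. Then (4.3) holds with $t$ in place of $w(t)$, and the same summation gives $\Sigma(0)$ in place of $\Sigma(\alpha)$. ∎

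### 4.2 An optimal estimator

Split the sample into two halves with empirical distributions $\widehat\mu'$ and $\widehat\mu''$. The estimator is constructed in three steps.

1. For each $h\in\mathbb D$ with $h\ge2^{-n}$, form the candidates $\operatorname{Sel}_h(\mathcal C_h(N,r,\eta,p),\widehat\mu')$. Here $N,p\in\{1,\dots,n\}$, while $r\in[2^{-n},2^n]$ and $\eta\in[2^{-n},1]$ are powers of two. Empty classes are omitted. Add $\widehat\mu'$ itself, and call the resulting list $\mathcal L_h$.
2. Put $\gamma_h=\operatorname{Sel}_h(\mathcal L_h,\widehat\mu'')$.
3. Let $\mu_n^*$ be the measure $\gamma^*$ of Lemma 2.1(ii), with $\mathcal Q=\mathcal P(n)*\mathcal P(n)$.

The construction does not involve $s$, $A$, $q$ or $\sigma$.

**Theorem 4.3.** The estimator $\mu_n^*$ satisfies
$$\sup_{\mu\in\mathcal M}\mathbb E\,d_\alpha(\mu,\mu_n^*)\lesssim\Lambda_nR_n(a\vee0),\qquad 
\sup_{\mu\in\mathcal M^{\rm dep}}\mathbb E\,d_\alpha(\mu,\mu_n^*)\lesssim\Lambda_nR_n(\alpha).$$

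The proof bounds the generalization error differently in two regions. Near the support of the signal there are few cells, so we use Lemma 3.1(i). Far from it there is little mass, so we use the entropy of the convolutions in (2.2). This division appears only in the analysis.

### 4.3 Proof of Theorem 4.3

**Step 1: Selection from the list.** The list $\mathcal L_h$ has $O(n^4)$ members and is independent of $\widehat\mu''$. By Lemma 2.2 and (2.2), each candidate $\gamma$ with fixed parameters satisfies
$$\mathbb E\|\gamma_h-\mu\|_h\lesssim\mathbb E\|\gamma-\mu\|_h+\sqrt{\log n/n}.\tag{4.4}$$
Take $\gamma=\widehat\mu'$ and note that $\mathcal P(n)\subseteq\mathcal Q$. The bound for $\mathcal M^{\rm dep}$ then follows from Lemma 2.1(ii), Theorem 4.1(i) and (4.1).

From now on, let $\mu=\widetilde\mu*\rho\in\mathcal M$. Theorem 4.1(ii) gives $\inf_{\gamma\in\mathcal Q}d_\alpha(\mu,\gamma)\lesssim\Lambda_nR_n(0)$. It remains to bound $\sum_hh^\alpha\mathbb E\|\gamma_h-\mu\|_h$.

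**Step 2: The error at one scale.** For $r\in\mathbb T$, define
$$B(r)=\sum_{t\in\mathbb T}\sqrt{m_t}\,(w(t)\wedge r)^{d/2},\qquad h(r)=\Big(\frac{B(r)^2}{nm_r^2}\Big)^{1/d}.$$
The term $t=r$ shows that $B(r)^2\ge m_rr^d$. Hence $h(r)\le h\le1$ implies
$$\frac{B(r)}{\sqrt{nh^d}}\le m_r,\qquad \frac{(r/h)^d}n\le m_r,\qquad r\le r_*.\tag{4.5}$$
We claim that for such $r$ and $h$,
$$\mathbb E\|\gamma_h-\mu\|_h\lesssim m_r+\lambda_h+\sqrt{\log n/n}.\tag{4.6}$$

If $N_h>n$, then $\lambda_h\gtrsim1$ by (3.2), and the claim is trivial. Otherwise, let $p=\lceil q\rceil$, and let $\eta$ be the least power of two that is at least $m_r\vee\epsilon_h$. Markov's inequality gives $\rho\in\mathcal Z(r,\eta,p)$. Thus $\mu$ is within $9\eta$ of $\mathcal C=\mathcal C_h(N_h,r,\eta,p)$, which is one of the classes used in the construction. By Lemma 3.2, its discriminator class $\mathcal F$ satisfies
$$H=\log(1+|\mathcal F|)\lesssim n\lambda_h^2+(r/h)^d.$$

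Let $t_0$ be the least $t\in\mathbb T$ with $w(t)\ge r$. Apply Lemma 3.1(i) to each $S_t$ with $t<t_0$, and apply (2.2) to the union of the remaining shells. We obtain
$$\begin{aligned}
\mathbb E\,d_{\mathcal F}(\mu,\widehat\mu')&\lesssim\sum_{t<t_0}\sqrt{\frac{m_t\big(h^{-s}+(w(t)/h)^d\big)}n}+\sqrt{\frac{m_{t_0}H}n}+\frac Hn\\
&\lesssim\lambda_h+\frac{B(r)}{\sqrt{nh^d}}+\frac{(r/h)^d}n\ \lesssim\ \lambda_h+m_r,
\end{aligned}$$
where the last step uses (4.5). Lemma 2.2 and (4.4) now give (4.6).

**Step 3: Summation over scales.** For $h<h(\sigma)$, use $\|\gamma_h-\mu\|_h\le2=2m_\sigma$. For any other $h$, apply (4.6) with the largest $r$ such that $h(r)\le h$. Then $h<h(2r)\lesssim h(r)$, because $B(2r)\le2^{d/2}B(r)$. Together with (4.1), this yields
$$\sum_{h\ge2^{-n}}h^\alpha\mathbb E\|\gamma_h-\mu\|_h\lesssim\Lambda_n(n^{-\alpha/s}+n^{-1/2})+T,\qquad T=\sum_{r\in\mathbb T,\ r\le r_*}m_rh(r)^\alpha.$$
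Since $2\alpha/d<1$, the function $x\mapsto x^{2\alpha/d}$ is subadditive. Therefore
$$T\le n^{-\alpha/d}\sum_{t\in\mathbb T}m_t^{\alpha/d}\sum_{r\in\mathbb T,\ r\le r_*}m_r^{1-2\alpha/d}(w(t)\wedge r)^\alpha.$$
The inner summand equals $\sigma^\alpha(r/\sigma)^a$ for $r\le w(t)$, and it decreases geometrically for larger $r$.

If $a<0$, it follows that $T\lesssim\tau^\alpha$. If $a=0$, it follows that $T\lesssim\tau^\alpha\log n$. If $a>0$, then
$$T\lesssim\tau^\alpha\sum_{t\in\mathbb T}m_t^{\alpha/d}\Big(\frac{w(t)\wedge r_*}\sigma\Big)^a\lesssim\Sigma(a).$$
Indeed, $a-q\alpha/d=b$, so the terms with $t\le r_*$ are exactly those of $\Sigma(a)$. The later terms decrease geometrically, and their sum is at most a constant times the last term of $\Sigma(a)$. Lemma 4.2 finishes the proof. ∎

## 5 Lower Bounds

This section shows that the three rates cannot be improved, and that the empirical distribution gains nothing from independence.

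**Theorem 5.1.** With infima over all estimators $\widehat\gamma$ based on $X_1,\dots,X_n$,
$$\inf_{\widehat\gamma}\sup_{\mu\in\mathcal M}\mathbb E\,d_\alpha(\mu,\widehat\gamma)\gtrsim R_n(a\vee0),\qquad 
\inf_{\widehat\gamma}\sup_{\mu\in\mathcal M^{\rm dep}}\mathbb E\,d_\alpha(\mu,\widehat\gamma)\gtrsim R_n(\alpha).$$
If the pairs $(\widetilde X_i,\xi_i)$ are observed in the independent model, the minimax risk is $\gtrsim R_n(0)$.

### 5.1 Perturbations on a lattice

For odd $k$, let $u_{h,k}$ be the uniform distribution on $h\{-\frac{k-1}2,\dots,\frac{k-1}2\}^d$. For odd $k$ and $l$,
$$u_{kh,l}*u_{h,k}=u_{h,kl}.\tag{5.1}$$

A cubic grid with spacing $h\le1$ and $M\le h^{-s/d}$ points per side is admissible once it is centered in $[0,1]^d$. Indeed, for $\epsilon\le h$ it has at most $\epsilon^{-s}$ points. For $h<\epsilon\le1$ it is covered by $1\vee(Mh/\epsilon)^d\le\epsilon^{-s}$ balls of radius $\epsilon$. Since $d_\alpha$ is translation invariant, we center our signals at the origin.

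Let $J=\lceil q\rceil$, let $0<h\le1$, and let $k\ge1$ and $l>J$ be odd. Put $u=u_{h,kl}$, $K=(kl)^d$, and
$$\pi=2^{-J}(\delta_0-\delta_{khe_1})^{*J}.$$
Since $J\ge2$, the signed measure $\pi$ has zero mass and zero first moment. Moreover, $\|\pi\|_1=1$, and its atoms have absolute size at most $1/2$.

The support of $u$ splits into progressions of length $l$ and step $khe_1$. It therefore contains $K'\ge K/(2J+2)$ disjoint translates of the support of $\pi$. Let $\pi_1,\dots,\pi_{K'}$ be the corresponding translates of $\pi$, and set
$$u_\omega=u+\frac1K\sum_{i=1}^{K'}\omega_i\pi_i,\qquad\omega\in\{-1,1\}^{K'}.$$
These are probability measures with mean zero. We call $\omega,\omega'$ *neighbors* if they differ in one coordinate.

For nonnegative discrete measures, let $\operatorname{Hel}^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. This is at most $\|P-P'\|_1$, and it is subadditive when $P$ and $P'$ are written as sums of nonnegative measures. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, neighbors satisfy
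$$\operatorname{Hel}^2\big(\theta u+m(u_\omega-u),\ \theta u+m(u_{\omega'}-u)\big)\le\frac{m^2}{\theta K},\qquad0<m\le\theta.\tag{5.2}$$

**Lemma 5.2.** Let $\mu_\omega$ be probability measures on $h\mathbb Z^d$. Suppose that $\|\mu_\omega-\mu_{\omega'}\|_1\ge\frac m3\|u_\omega-u_{\omega'}\|_1$ for all $\omega,\omega'$, and that $\operatorname{Hel}^2(\mu_\omega,\mu_{\omega'})\le1/n$ for neighbors. Then every estimator based on $n$ samples satisfies
$$\max_\omega\mathbb E_\omega\,d_\alpha(\mu_\omega,\widehat\gamma)\gtrsim mh^\alpha.$$

*Proof.* Let $\psi$ be smooth and supported in $\{\|x\|\le1/4\}$, with $\psi(0)=1$. For a small constant $c$ and any signs, the function $ch^\alpha\sum_{x\in h\mathbb Z^d}\pm\psi((\cdot-x)/h)$ lies in $\mathcal H^\alpha$. Consequently,
$$d_\alpha(\mu_\omega,\mu_{\omega'})\gtrsim h^\alpha\|\mu_\omega-\mu_{\omega'}\|_1\gtrsim mh^\alpha\operatorname{Ham}(\omega,\omega')/K,$$
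where $\operatorname{Ham}$ is the Hamming distance. If $\mu_{\widehat\omega}$ is a member of the family closest to $\widehat\gamma$, then $d_\alpha(\mu_\omega,\mu_{\widehat\omega})\le2d_\alpha(\mu_\omega,\widehat\gamma)$.

The $n$-fold products of neighboring measures have squared Hellinger distance at most one. Under this condition, Assouad's lemma [18, Theorem 2.12(iii)] gives $\max_\omega\mathbb E_\omega\operatorname{Ham}(\omega,\widehat\omega)\ge\frac{K'}2(1-\frac{\sqrt3}2)$. ∎

### 5.2 Proof of Theorem 5.1

**Step 1: The signal alone.** Let $\xi=0$, $k=1$ and $h=l^{-d/s}$, so that the support of $u$ is admissible.

Take the least odd $l>J$ with $l^d\ge n$, and put $\mu_\omega=u_\omega$. Then (5.2) and Lemma 5.2 give the lower bound $h^\alpha\asymp n^{-\alpha/s}$. Taking instead the least odd $l>J$ and $\mu_\omega=u+n^{-1/2}(u_\omega-u)$ gives $n^{-1/2}$.

**Step 2: The noise alone.** Let the signal be constant and $k=1$. Take the least odd $l>J$ with $l^d\ge n$, put $h=\sigma/l$, and let $\xi\sim u_\omega$. This gives the lower bound $h^\alpha\asymp\tau^\alpha$.

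If $n\sigma^q<1$, then $\tau^{qd/(d+q)}<1/n$, and this term needs no proof. Otherwise, take $h=1$ and the least odd $l>J$ with $l^{d+q}\ge n\sigma^q$. Put $m=(\sigma/l)^q$, and let $\xi\sim(1-m)\delta_0+mu_\omega$. Then $\mathbb E\|\xi\|^q\le\sigma^q$, and (5.2) bounds the squared Hellinger distance between neighbors by $m/K\le1/n$. We obtain the lower bound $m\asymp\tau^{qd/(d+q)}$.

In both steps one summand is deterministic, so observing the pairs gives no further information. This proves the bound $R_n(0)$ in all three problems.

For the remaining steps, let $l$ be the largest odd integer with $Jl\le\sigma^{-s/d}$. We may assume $l>J$, since otherwise $\sigma\asymp1$ and the three rates have the same order. Put $v=u_{\sigma,l}$ and $h=\sigma/k$, with $k$ to be chosen. Then $l\asymp\sigma^{-s/d}$, and $v*u_{h,k}=u$ by (5.1).

**Step 3: Masking the tail of the noise.** Let $m=l^{-q}\le1/2$, and define
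$$\widetilde\mu=\tfrac23\delta_0+\tfrac13v^{*J},\qquad \rho_\omega=(1-m)u_{h,k}+mu_\omega,\qquad \mu_\omega=\widetilde\mu*\rho_\omega.$$
The signal lies on a grid of spacing $\sigma$ with at most $Jl$ points per side. The noise is centered, and its $q$-th moment is at most $(\sigma/2)^q+m(l\sigma/2)^q\le\sigma^q$. Hence $\mu_\omega\in\mathcal M$.

With $D=u_\omega-u_{\omega'}$, the separation condition holds because
$$\|\mu_\omega-\mu_{\omega'}\|_1=\tfrac m3\|2D+v^{*J}*D\|_1\ge\tfrac m3\|D\|_1.$$

To bound the Hellinger distance, write
$$\mu_\omega=(1-m)\,\widetilde\mu*u_{h,k}+\tfrac{2m}3u_\omega+\tfrac m3v^{*J}*u_\omega.\tag{5.3}$$
A coordinatewise count gives $v*v\ge2^{-d}v$, so $v^{*J}\ge2^{-dJ}v$. The first term of (5.3), which does not depend on $\omega$, therefore dominates $cu$ for a constant $c>0$. This is the mask. By (5.2), the first two terms together contribute $\lesssim m^2/K$ to the squared Hellinger distance between neighbors.

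For the third term, note that $\|(\delta_0-\delta_{\sigma e_1})*v\|_1=2/l$. Hence
$$\|v^{*J}*\pi\|_1\le l^{-J}\le m.$$
Its contribution is thus also $\lesssim m^2/K$. Altogether, neighbors satisfy $\operatorname{Hel}^2(\mu_\omega,\mu_{\omega'})\le C_1m^2/K$ for a constant $C_1\ge1$.

Put $h_0=\sigma l(nm^2)^{-1/d}$. The term we want is
$$mh_0^\alpha=l^a\tau^\alpha\asymp\sigma^{-as/d}\tau^\alpha.$$
If $h_0\le\sigma$, that is, if $nm^2\ge l^d$, choose the least odd $k$ with $(kl)^d\ge C_1nm^2$. Then $h\asymp h_0$, and Lemma 5.2 gives the lower bound $mh_0^\alpha$.

If $h_0>\sigma$, then
$$nm^2=(\sigma l/h_0)^d\le(h_0\wedge1)^{d-s}h_0^{-d}.$$
For $h_0\le1$, this gives $mh_0^\alpha\le h_0^\alpha\big(1\wedge(nh_0^s)^{-1/2}\big)\le n^{-\alpha/s}\vee n^{-1/2}$. For $h_0>1$, it gives $mh_0^\alpha\le n^{-1/2}h_0^{\alpha-d/2}\le n^{-1/2}$. Both cases are covered by Step 1. This proves the bound for $\mathcal M$.

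**Step 4: Dependent noise.** If $n<l^d$, then $\sigma<n^{-1/s}$ and $\sigma^{-\alpha s/d}\tau^\alpha\le n^{-\alpha/s}$, so Step 1 applies.

Otherwise, choose the least odd $k$ with $(kl)^d\ge n$, and let $X\sim u_\omega$. Write $X=\widetilde X+\xi$ in the unique way with $\widetilde X\in\operatorname{supp}v$ and $\xi\in\operatorname{supp}u_{h,k}$. The value of $\xi$ is constant on the support of each $\pi_i$, and $\pi_i$ has zero mass. Thus $\xi\sim u_{h,k}$ for every $\omega$, and $u_\omega\in\mathcal M^{\rm dep}$. Lemma 5.2 gives the lower bound
$$h^\alpha\asymp(\sigma l)^\alpha n^{-\alpha/d}\asymp\sigma^{-\alpha s/d}\tau^\alpha.\qquad∎$$

**Remark 5.3.** The signal distribution in Step 3 does not depend on $\omega$. The extra factor $\sigma^{-as/d}$ therefore arises even when the signal distribution is known.

### 5.3 Suboptimality of the empirical distribution

**Proposition 5.4.** There is a $\mu\in\mathcal M$, supported in $[0,1]^d$, such that
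$$d_\alpha(\mu,\gamma)\gtrsim\sigma^{-\alpha s/d}\tau^\alpha\qquad\text{for every }\gamma\in\mathcal P(n).$$
Consequently, $\sup_{\mu\in\mathcal M}\mathbb E\,d_\alpha(\mu,\widehat\mu_n)\gtrsim R_n(\alpha)$.

*Proof.* Let $\widetilde X$ be uniform on a grid centered in $[0,1]^d$, with spacing $\sigma$ and $\lfloor\sigma^{-s/d}\rfloor$ points per side. Let $\xi$ be uniform on $[-\sigma/2,\sigma/2]^d$. Then $\mu$ is uniform on a subcube of $[0,1]^d$, with density $M\asymp\sigma^{s-d}$.

Define $h$ by $Mn(4h)^d=1/2$. Let $E$ be the set of points at distance more than $h$ from all atoms of $\gamma$. Mollify $ch^\alpha1_E$ with a smooth probability density at scale $h$, supported in the ball of radius $h$. For small $c$, the result belongs to $\mathcal H^\alpha$. It vanishes at the atoms of $\gamma$ and equals $ch^\alpha$ outside a set of $\mu$-measure at most $1/2$.

Thus $d_\alpha(\mu,\gamma)\gtrsim(Mn)^{-\alpha/d}$, as required. The other terms of $R_n(\alpha)$ come from Theorem 5.1. ∎

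**Remark 5.5.** The proof uses only an upper bound on the density. It therefore also applies to the uniform distribution on an $s$-dimensional face of the cube plus isotropic Gaussian noise of size $\sigma$.

For targets in $[0,1]^d$, the GAN of [21, Theorem 6.13] is within $\epsilon_{opt}+O(n^{-\alpha/s})$ of $\widehat\mu_n$, where $\epsilon_{opt}$ is its optimization error. When trained successfully, it inherits the lower bound of Proposition 5.4 once $\sigma$ exceeds a constant multiple of $n^{-1/s}$.

## 6 Extensions

### 6.1 A GAN with the optimal rate

Let $\mathcal{NN}(W,L)$ denote the ReLU networks of width $W$ and depth $L$. By [21, Lemma 5.1], there are $W,L$ with $W^2L\lesssim n$ that have the following property. For every absolutely continuous source on $\mathbb R$, each member of $\mathcal P(n)$ is a limit, in 1-Wasserstein distance, of push-forwards of that source by $\mathcal{NN}(W,L)$.

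Let $\nu$ be a product of two such sources, and let $\Omega$ be a cube containing the support of $\mu_n^*$. Let $\mathcal G$ consist of the networks in $\mathcal{NN}(2W,L+1)$ that map $\mathbb R^2$ into $\Omega$.

**Corollary 6.1.** Let $\mathcal F$ be a uniformly Lipschitz class that approximates every member of $\mathcal H^\alpha$ within $1/n$ on $\Omega$. Suppose that $g^*\in\mathcal G$ minimizes $d_{\mathcal F}(\mu_n^*,g_\#\nu)$ up to $\epsilon_{opt}$. Then, for every $\mu\in\mathcal M$,
$$\mathbb E\,d_\alpha(\mu,g^*_\#\nu)-\epsilon_{opt}\lesssim\Lambda_nR_n(a\vee0).$$

*Proof.* Write $\mu_n^*=\gamma_1*\gamma_2$ with $\gamma_i\in\mathcal P(n)$. Approximate each $\gamma_i$ using a network $g_i$, and clip $g_1(z_1)+g_2(z_2)$ to $\Omega$ with one more layer. This shows that $\inf_{g\in\mathcal G}d_{\mathcal F}(\mu_n^*,g_\#\nu)=0$. Hence $d_\alpha(\mu_n^*,g^*_\#\nu)\le\epsilon_{opt}+2/n$, and Theorem 4.3 applies. ∎

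After rescaling, [21, Theorem 4.4] provides a ReLU class $\mathcal F$ with the required properties. The generator has the same order of size as in [21]. Its second input lets it produce all $n^2$ sums of atoms, and so avoid the obstruction in Proposition 5.4.

### 6.2 Learning sums of several components

**Theorem 6.2.** Fix $k\ge1$. Suppose $X$ is a sum of $k$ independent random vectors, each supported on an unknown admissible set, and only $X$ is observed. If $s>2\alpha$, the minimax risk in $d_\alpha$ is of order $n^{-\alpha/s}$. If $s\le2\alpha$, it is of order $n^{-1/2}$ up to a factor $(\log n)^{(d+3)/2}$. The constants may depend on $k$.

*Proof.* The lower bound is Step 1 of Section 5.2, with the other summands constant.

For the upper bound, let $\mathcal C_h$ consist of the $k$-fold convolutions of members of an $\epsilon_h$-net of $\mathcal A_h(N_h)$, as in Lemma 3.2(i). Put $\gamma_h=\operatorname{Sel}_h(\mathcal C_h,\widehat\mu_n)$. By (2.1), the target $\mu$ is within $k\epsilon_h$ of $\mathcal C_h$.

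If $nh^s\ge1$, then $\log|\mathcal C_h|\lesssim n\lambda_h^2$. Lemma 2.2 and (2.2) then give $\mathbb E\|\gamma_h-\mu\|_h\lesssim\lambda_h$. If $nh^s<1$, this bound is trivial. Now apply (4.1) and Lemma 2.1(ii), with $\mathcal Q$ the set of finitely supported probability measures. ∎

If $s$ is an integer and $ks\ge d$, this model contains the uniform distribution on $[0,1]^d$. The empirical distribution then has worst-case error $\gtrsim n^{-\alpha/d}$. Here independence improves the exponent of $n$ for a fixed model.

**Remark 6.3 (Smoother evaluation classes).** If $\alpha\ge d/2$, independence brings no polynomial gain. Summing (4.3) over the scales bounds the empirical error, up to logarithmic factors, by
$$n^{-1/2}+\sum_{t\in\mathbb T}\Big(m_t\wedge\sqrt{m_tw(t)^d/n}\Big).$$
Splitting this sum at $1$ and $r_*$ gives $n^{-1/2}+\tau^{qd/(d+q)}$, again up to a logarithm. Steps 1 and 2 of Section 5.2 hold for every $\alpha>0$ and give the matching lower bound in all three problems.

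## 7 Conclusions and Future Work

We have determined the minimax rate for learning a low-dimensional distribution observed with independent noise of unknown distribution. The rate is obtained by matching the discriminator to the set of convolutions separately at each resolution. It can be polynomially better than the rate of the empirical distribution, and for sufficiently rough test functions it equals the rate available when both summands are observed. The following questions remain open.

- **(Computation)** Our estimator searches over exponentially large nets. We do not know whether a polynomial-time method attains the same rate.
- **(Logarithmic factors)** The exact power of $\log n$ is not determined when $s\le2\alpha$ or $ab=0$.
- **(Regular supports)** The masking construction uses a signal that is locally full-dimensional over a range of scales. Our upper bounds cover signals on manifolds, as studied in [6, 17], but for $a>0$ the rate may improve under that restriction.
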